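\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Po}{\mathrm{Po}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Pure Equilibria in Coordination Games\\ on Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordination games on directed graphs need not have a pure Nash equilibrium, and deciding whether they do is NP-complete. We prove that for unweighted graphs non-existence is exceptional at every edge density. If the colour lists and integer bonuses are drawn independently from a fixed distribution with finite support, and the edges are present independently with an arbitrary probability $q(n)$, then with high probability there is a pure Nash equilibrium. It can be chosen to resist all coalitions up to any fixed size. For bounded average degree we prove the same in every block model with finitely many types, and show that each mean-field equilibrium is asymptotically realized by exact pure equilibria. For polymatrix games without bonuses on these sparse block models, with payoff matrices determined by the types, the probability of existence stays bounded away from $0$ but need not tend to $1$. Strong equilibria can be absent with high probability.
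\end{abstract}

\section{Introduction}

Consider a directed graph in which every node has to pick a colour from its own list. A node earns one unit for each in-neighbour that picked the same colour, and possibly an integer bonus attached to that colour. Is there a colouring in which no node wants to switch?

On undirected graphs there always is one, because the game has a potential \cite{AKRSS17}. Apt, Simon and Wojtczak \cite{ASW16} showed that on directed graphs there may be none, already with three colours and nine nodes, and that the question is NP-complete. They proved existence for two colours, for DAGs, for colour complete graphs and for graphs whose strongly connected components are simple cycles, and asked for further classes of graphs. Later work added certain weighted cycles, chains of cycles and related graphs \cite{SW16,ASW22}.

These classes are thin. A random directed graph of constant average degree above $1$ has a giant strongly connected component \cite{Kar90}, and with three or more colours the above results do not apply to it. So they leave open whether the games without equilibria are the rule or the exception. We show that they are the exception.

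For other games on random graphs the answer is often the opposite. Daskalakis, Dimakis and Mossel \cite{DDM11} proved that games with random payoff tables on sparse undirected random graphs have no pure equilibrium with high probability. A result of the same kind for heterogeneous network games is given in \cite{PCZ26}. A common way around non-existence is to let the players respond to the distribution of their neighbours' choices, as in \cite{GGJVY10}. Another is to accept approximate pure equilibria, which exist when each player has sufficiently little influence on any other \cite{AS13}. In a sparse graph single neighbours matter, and we require that every node plays an exact best response.

The closest work in spirit is that of Anastos, Cooley, Kang and Kwan \cite{ACKK23} on an anti-coordination problem. They prove that random directed graphs of any density have a majority $3$-colouring. Using the second moment method they also obtain, when $nq(1-q)\to\infty$, a majority $2$-colouring with $o(n)$ exceptional nodes. Fixed points of sparse random Boolean networks are studied in \cite{MTBD26}.

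Our proof uses the small subgraph conditioning method of Robinson and Wormald \cite{RW94}, see also \cite{Jan95}, and a map on pairs of colourings that generalizes the overlap map of Derrida and Pomeau \cite{DP86}. The usual obstacle in this method is an optimization problem over the overlaps. We solve it for all parameters at once, by showing that ties between best responses make the overlap map a holomorphic contraction. It follows that only short directed cycles can obstruct an equilibrium. The theorem of \cite{ASW16} on cycles with bonuses then shows that they do not.

\subsection{Plan of the paper and the results}

Section~\ref{sec:prelim} recalls the definitions and two known theorems. Section~\ref{sec:model} introduces the random games and their mean-field equilibria. Section~\ref{sec:sparse}, the main part of the paper, deals with bounded average degree, and Section~\ref{sec:all} with arbitrary densities. Section~\ref{sec:strong} concerns strong equilibria and Section~\ref{sec:conc} lists open problems.

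In all results the nodes belong to a fixed finite set of types, each of positive frequency, and the type determines the list and the bonuses. The number $k$ is arbitrary but fixed.
\begin{itemize}
\item If the types are independent and identically distributed and all edges have the same probability $q(n)$, then the unweighted coordination game has with high probability a pure equilibrium that resists all coalitions of size at most $k$. There is no restriction on $q(n)$ (Theorem~\ref{thm:all}).
\item For bounded average degree the edge probabilities may depend on the types. Moreover, the colour frequencies of the equilibrium can be made to approach any prescribed mean-field equilibrium, with no stability assumption on it (Theorem~\ref{thm:sparse}).
\item For bounded average degree and any payoffs, given by the types, under which a node without neighbours is indifferent, such an equilibrium exists with probability bounded away from $0$. The probability is close to $1$ if the graph is conditioned to have no short cycles (Theorem~\ref{thm:general}). This covers weighted coordination games and polymatrix games, both without bonuses.
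\item The first two statements become false if weights are allowed (Example~\ref{exa:weights}) or if the size of the coalitions is unrestricted (Theorem~\ref{thm:strong}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Consider a finite strategic game with payoff functions $p_i$. A non-empty set $C$ of players \bfe{can profitably deviate} from a joint strategy $s$ if some $s'$ differs from $s$ exactly on $C$ and $p_i(s')>p_i(s)$ for all $i\in C$. If no set of at most $k$ players can do so, $s$ is a \bfe{$k$-equilibrium}. The case $k=1$ gives the (pure) \bfe{Nash equilibria}. A \bfe{strong equilibrium} is a $k$-equilibrium for all $k$.

Graphs are directed and may contain pairs of opposite edges. Cycles are directed cycles. A node $j$ is a \bfe{neighbour} of $i$ if $j\to i$ is an edge. Fix a finite set $M$ of colours. In a \bfe{coordination game} each node $i$ chooses a colour from a non-empty list $A(i)\subseteq M$ and receives
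\[
p_i(s)=\sum_{j\to i,\ s_j=s_i}w_{j\to i}+\beta(i,s_i).
\]
The weights $w_{j\to i}$ are non-negative and the \bfe{bonuses} $\beta(i,c)$ are non-negative integers. The game is \bfe{unweighted} if all weights equal $1$. Joint strategies are called \bfe{colourings}.

We rely on the following two results.

\begin{theorem}[{\cite[Theorem 5]{ASW16}}]\label{thm:cycle}
An unweighted coordination game with bonuses whose graph is a simple cycle has a strong equilibrium.
\end{theorem}

\begin{theorem}[Earle and Hamilton \cite{EH70}]\label{thm:EH}
Let $\Phi$ be a holomorphic map from the open unit ball of a complex Banach space into a concentric ball of radius less than $1$. Then $\Phi$ has exactly one fixed point, and the iterates of every point converge to it.
\end{theorem}

An event holds \bfe{with high probability} (w.h.p.) if its probability tends to $1$ as the number $n$ of nodes tends to infinity.

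\section{Coordination games on random directed graphs}\label{sec:model}

It is convenient to allow more general payoffs. Fix a finite set $T$ of \bfe{types}. A \bfe{count} is a vector $\nu\in\mathbb N^{T\times M}$, and $e_{u,b}$ denotes a unit count. Each type $t$ has a non-empty list $A(t)\subseteq M$ and a real function $f_t(c,\nu)$ of a colour $c\in A(t)$ and a count. Given a graph in which node $i$ has type $t(i)$, the associated \bfe{typed game} has the payoffs
\[
p_i(s)=f_{t(i)}(s_i,\nu_i(s)),
\]
where $\nu_i(s)(u,b)$ is the number of edges into $i$ from nodes of type $u$ and colour $b$. Two cases matter to us.
\begin{itemize}
\item Unweighted coordination games: $f_t(c,\nu)=\sum_u\nu(u,c)+\beta(t,c)$.
\item \bfe{Neutral games}: $f_t(c,0)$ does not depend on $c$. These include all polymatrix games of the form $f_t(c,\nu)=\sum_{u,b}\nu(u,b)\,g_{ut}(b,c)$, and so all coordination games without bonuses whose weights are determined by the types.
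\end{itemize}

In the random graph $D(n,q)$ each of the $n(n-1)$ edges is present independently with probability $q$. In a \bfe{sparse block model} there are $n_t$ nodes of type $t$, where $n_t/n\to\alpha_t>0$. Each edge from a node of type $u$ to a different node of type $t$ is present independently with probability $q_{ut}=(1+o(1))\,d_{ut}/n_u$. The numbers $d_{ut}\ge0$ are arbitrary constants.

Let $B_t(\nu)$ be the set of colours that maximize $f_t(\cdot,\nu)$, and let $K_t(\cdot\mid\nu)$ be the uniform distribution on $B_t(\nu)$. Let $x=(x_t)_{t\in T}$, where $x_t$ is a probability distribution on $A(t)$. We write $\Po_t(x)$ for the law of a count whose coordinates $\nu(u,b)$ are independent Poisson variables with means $d_{ut}x_u(b)$. We call $x$ a \bfe{mean-field equilibrium} if
\[
x_t=\E_{\nu\sim\Po_t(x)}K_t(\cdot\mid\nu)\qquad\text{for all }t\in T.
\]
One always exists, by Brouwer's theorem.

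\begin{example}\label{exa:mf}
(i) Take an unweighted coordination game with one type, the list $M$ and no bonuses. By symmetry the uniform distribution on $M$ is a mean-field equilibrium.

(ii) Take any unweighted coordination game, for instance the nine-node game of \cite{ASW16} that has no Nash equilibrium. Use its nodes as types. Put $d_{ut}=d$ if $u\to t$ is an edge and $d_{ut}=0$ otherwise. The resulting block model replaces each player by a population whose members watch random members of the neighbouring populations.
\end{example}

Fix a mean-field equilibrium $x$ and let $S_t$ be the support of $x_t$. A count is \bfe{possible} for $t$ if it has positive probability under $\Po_t(x)$. This means that $\nu(u,b)>0$ only if $d_{ut}>0$ and $b\in S_u$. Note that $S_t$ is the union of the sets $B_t(\nu)$ over the possible counts. We call $x$ \bfe{tied} if for every $t$ there is a single possible count $\nu$ with $B_t(\nu)=S_t$.

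\begin{lemma}\label{lem:tied}
In unweighted coordination games and in neutral games every mean-field equilibrium is tied.
\end{lemma}

\begin{proof}
In a neutral game take $\nu=0$. In an unweighted coordination game let $\bar\beta=\max_{c\in A(t)}\beta(t,c)$, and let $\Lambda$ consist of the colours $c\in A(t)$ such that $d_{ut}x_u(c)>0$ for some $u$. The bonuses are integers, so there is a possible count $\nu$ with exactly $\bar\beta-\beta(t,c)$ neighbours of each colour $c\in\Lambda$ and no other neighbours. Then $B_t(\nu)$ consists of $\Lambda$ and the colours with bonus $\bar\beta$. Any other colour earns less than $\bar\beta$ under every possible count, so it is not in $S_t$.
\end{proof}

\section{Sparse graphs}\label{sec:sparse}

The \bfe{frequencies} of a colouring $s$ are the numbers $\xi_t(c)=|\{i: t(i)=t,\ s_i=c\}|/n_t$. We say that $s$ \bfe{realizes} $x$ if $s_i\in S_{t(i)}$ for all $i$ and $|\xi_t(c)-x_t(c)|\le n^{-1/3}$ for all $t$ and $c$.

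\begin{theorem}\label{thm:sparse}
Consider an unweighted coordination game with bonuses on a sparse block model. For every mean-field equilibrium $x$ and every fixed $k$, w.h.p.\ there is a $k$-equilibrium that realizes $x$.
\end{theorem}

So in Example~\ref{exa:mf}(i) the graph $D(n,d/n)$ w.h.p.\ splits into $|M|$ clusters of almost equal size that no node wants to leave. In Example~\ref{exa:mf}(ii) the populations w.h.p.\ have a pure equilibrium even if the original players have none.

For other payoffs we obtain the following.

\begin{theorem}\label{thm:general}
Consider a typed game on a sparse block model with a tied mean-field equilibrium $x$, and fix $k$. The probability that some $k$-equilibrium realizes $x$ is bounded away from $0$ for large $n$. Further, for every $\varepsilon>0$ there is an $\ell$ such that for large $n$ this probability is at least $1-\varepsilon$ when the graph is conditioned to have no cycle of length at most $\ell$.
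\end{theorem}

We prove both theorems together. For the rest of the proof fix a typed game, a sparse block model, a tied mean-field equilibrium $x$ and $k$. We define a weighted number of equilibria, compute its first two moments, and show that short cycles account for all of its variance.

\subsection{A weighted number of equilibria}

Put $d^n_{ut}=n_uq_{ut}/(1-q_{ut})$. Then $d^n\to d$, and $d^n_{ut}=0$ whenever $d_{ut}=0$. We work with the random multigraph in which, for each $j$ of type $u$ and $i$ of type $t$, the number of edges $j\to i$ is an independent Poisson variable with mean $d^n_{ut}/n_u$. The case $j=i$ is included, and the counts $\nu_i(s)$ include loops and multiple edges. The probability that this multigraph is simple is bounded away from $0$. Conditioned on being simple it has exactly the law of the block model. From now on $\PP$ refers to the multigraph.

Since $x$ is tied, there is a $\delta>0$ such that for every $t$ and every $g:S_t\to\mathbb C$ with mean zero under $x_t$,
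\begin{equation}\label{eq:noise}
\E_{\nu\sim\Po_t(x)}\Var_{K_t(\cdot\mid\nu)}(g)\ \ge\ \delta\,\|g\|^2_{L^2(x_t)}.
\end{equation}
Indeed, the left-hand side is a non-negative Hermitian form that vanishes only on the constants.

We first use the ties to cancel the effect of small changes in the frequencies. This is the reason why no stability assumption on $x$ is needed. For $\theta\in\mathbb R^{S_t}$ with sum zero and a possible count $\nu$, let $K^\theta_t(\cdot\mid\nu)$ be the distribution on $B_t(\nu)$ proportional to $e^{\theta(c)}$.

\begin{lemma}\label{lem:feedback}
There are smooth functions $\theta_t(\xi,d')$ with $\theta_t(x,d)=0$, defined for $\xi$ near $x$ and $d'$ near $d$ with the same supports as $x$ and $d$, such that
\[
\E\,K_t^{\theta_t(\xi,d')}(\cdot\mid\nu)=x_t
\]
when the $\nu(u,b)$ are independent Poisson variables with means $d'_{ut}\xi_u(b)$.
\end{lemma}

\begin{proof}
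The vector $\E K_t^\theta(\cdot\mid\nu)-x_t$ has sum zero, is smooth in $(\theta,\xi,d')$ and vanishes at $(0,x,d)$. Its derivative in $\theta$ at this point is the symmetric matrix of the form in \eqref{eq:noise}. This matrix is invertible on the vectors with sum zero, so the implicit function theorem applies.
\end{proof}

For a colouring $s$ that realizes $x$ and has frequencies $\xi$, put $\theta_t=\theta_t(\xi,d^n)$ and
\[
W(s)=\prod_i K_{t(i)}^{\theta_{t(i)}}\bigl(s_i\mid\nu_i(s)\bigr),\qquad Z=\sum_{s\text{ realizes }x}W(s).
\]
On a simple graph $W(s)>0$ iff $s$ is a Nash equilibrium. The counts $\nu_i(s)$ are independent, because they depend on disjoint sets of edges. So Lemma~\ref{lem:feedback} gives $\E W(s)=\prod_i x_{t(i)}(s_i)$. Hence $\E Z$ is the probability that independent samples from the distributions $x_{t(i)}$ realize $x$, and
\begin{equation}\label{eq:first}
\E Z\to1.
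\end{equation}

\subsection{Pairs of colourings}

Let $\mathcal Y$ be the affine space of tuples $y=(y_t)$, where $y_t$ is a complex $S_t\times S_t$ matrix whose row sums and column sums are both given by $x_t$. Its origin is taken to be $y^0=(x_tx_t^{\top})$. The non-negative real elements of $\mathcal Y$ are called \bfe{couplings}.

Let $u_1,\dots,u_m$ be a random list of types that contains each $u$ an independent Poisson number of times, with mean $d_{ut}$. Define
\begin{equation}\label{eq:Phi}
\Phi_t(y)(a,b)=\E\sum_{\substack{a_1,\dots,a_m\\ b_1,\dots,b_m}}\ \prod_{j=1}^m y_{u_j}(a_j,b_j)\;K_t\Bigl(a\Bigm|\sum_je_{u_j,a_j}\Bigr)K_t\Bigl(b\Bigm|\sum_je_{u_j,b_j}\Bigr),
\end{equation}
where $a_j,b_j\in S_{u_j}$. The inner sum is at most exponential in $m$, uniformly for bounded $y$. So $\Phi$ is holomorphic. It maps $\mathcal Y$ to $\mathcal Y$ because $x$ is a mean-field equilibrium, and it maps couplings to couplings.

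For a coupling $y$, give the $j$-th member of the list an independent pair of colours with law $y_{u_j}$, and let $\Po_t(y)$ be the law of the resulting pair of counts $(\nu,\nu')$. Then $\Phi_t(y)(a,b)=\E\,K_t(a\mid\nu)K_t(b\mid\nu')$.

The iterates $y^R=\Phi^R(y^0)$ can be described by trees. The \bfe{random tree} of type $t$ and depth $0$ is a single node of type $t$. The one of depth $R+1$ has a root of type $t$ and, for each $u$, a Poisson number, with mean $d_{ut}$, of independent subtrees of type $u$ and depth $R$. Given a tree $\tau$ of depth $R$, colour its nodes at level $R$ independently according to $x$. Then colour the other nodes, moving towards the root, by applying $K$ to the counts of their children. Let $\rho_\tau$ be the law of the colour of the root. By induction on $R$, the random tree of type $t$ and depth $R$ satisfies
\begin{equation}\label{eq:tree}
\E\rho_\tau=x_t,\qquad \E\,\rho_\tau\rho_\tau^{\top}=y^R_t.
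\end{equation}

\begin{lemma}\label{lem:unique}
Exactly one coupling $y^*$ satisfies $\Phi(y^*)=y^*$. All its entries are positive and $y^R\to y^*$. The derivative $L$ of $\Phi:\mathcal Y\to\mathcal Y$ at $y^*$ has spectral radius less than $1$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal Y$ is not a single point. Let $\|y\|$ be the maximum of $|g^{\top}y_th|$ over all $t$ and all complex functions $g,h$ of mean zero and norm at most $1$ in $L^2(x_t)$. This is a norm on $\mathcal Y$ with origin $y^0$. By the Cauchy--Schwarz inequality every coupling has norm at most $1$. We claim that
\begin{equation}\label{eq:contract}
\|y\|\le1\quad\text{implies}\quad\|\Phi(y)\|\le1-\delta.
\end{equation}

Let $\|y\|\le1$. As a bilinear form on $L^2(x_u)$, the matrix $y_u$ is the direct sum of a form of norm $1$ on the constants and a form of norm at most $1$ on the functions of mean zero. So it has norm $1$. Operator norms on Hilbert spaces multiply under tensor products. Hence $y_{u_1}\otimes\dots\otimes y_{u_m}$ has norm $1$ on $L^2(x_{u_1}\otimes\dots\otimes x_{u_m})$.

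Write $Kg(\nu)=\sum_ag(a)K_t(a\mid\nu)$. Apply the last bound for each list in \eqref{eq:Phi}, and then the Cauchy--Schwarz inequality to the expectation over the lists. This gives
\[
|g^{\top}\Phi_t(y)h|\le\bigl(\E|Kg(\nu)|^2\bigr)^{1/2}\bigl(\E|Kh(\nu)|^2\bigr)^{1/2},\qquad\nu\sim\Po_t(x).
\]
For $g$ of mean zero, \eqref{eq:noise} gives $\E|Kg(\nu)|^2=\|g\|^2-\E\Var_{K_t(\cdot\mid\nu)}(g)\le(1-\delta)\|g\|^2$. This proves \eqref{eq:contract}.

By Theorem~\ref{thm:EH}, $\Phi$ has a unique fixed point $y^*$ in the open unit ball, and $y^R\to y^*$. As a limit of couplings, $y^*$ is a coupling. By \eqref{eq:contract} every coupling fixed by $\Phi$ lies in the open ball, so it equals $y^*$.

On the open ball the maps $\Phi^R$ are uniformly bounded and converge pointwise to a constant. By Montel's theorem they converge locally uniformly. So their derivatives at $y^*$, which are the powers $L^R$, tend to $0$. Hence the spectral radius of $L$ is less than $1$.

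Finally, \eqref{eq:tree} gives $y^*_u(c,c)\ge x_u(c)^2>0$ for all $c\in S_u$. So under $\Po_t(y^*)$, with positive probability both $\nu$ and $\nu'$ equal a count at which all of $S_t$ is tied. Thus all entries of $y^*_t=\Phi_t(y^*)$ are positive.
\end{proof}

\begin{lemma}\label{lem:second}
$\E Z^2\to1/\det(I-L)$. The pairs of colourings whose joint frequencies lie outside a fixed neighbourhood of $y^*$ contribute $o(1)$ to $\E Z^2$.
\end{lemma}

\begin{proof}
Let $s,s'$ realize $x$, and let $y_t(a,b)$ be the fraction of the nodes $i$ of type $t$ with $(s_i,s'_i)=(a,b)$. By independence,
\[
\E\,W(s)W(s')=\prod_i\Psi_{t(i)}(y,d^n)(s_i,s'_i).
\]
Here $\Psi(y,d')$ is given by \eqref{eq:Phi} with $d'$ in place of $d$ and with the kernels $K_t^{\theta_t(\xi,d')}$ and $K_t^{\theta_t(\xi',d')}$, where $\xi,\xi'$ are the two marginals of $y$. The map $\Psi$ is continuous, and it is smooth near $(y^*,d)$. By Lemma~\ref{lem:feedback} all its values are couplings, and $\Psi(y,d)=\Phi(y)$ if $y$ is a coupling.

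Group the pairs by $y$. Then $\E Z^2=\sum_yP_n(y)$, where $P_n(y)$ is the probability that independent samples of sizes $n_t$ from the distributions $\Psi_t(y,d^n)$ have the empirical distributions $y_t$. The sum is over the tuples $y$ of distributions with all $n_ty_t$ integral and with marginals within $n^{-1/3}$ of $x$. Put $H_n(y)=y-\Psi(y,d^n)$. The standard relative entropy bound on multinomial probabilities and Pinsker's inequality give
\[
P_n(y)\le\exp(-cn|H_n(y)|^2)
\]
for a constant $c>0$.

Let $U$ be a neighbourhood of $y^*$. For large $n$, $|H_n(y)|$ is bounded away from $0$ on the terms with $y\notin U$. Otherwise a limit point of such terms would be a second coupling fixed by $\Phi$. There are polynomially many terms, so those outside $U$ contribute $o(1)$.

Let $V$ be the space of tuples of real matrices with total sum zero, and let $V_0\subseteq V$ consist of those with zero row and column sums. The derivative of $\Psi(\cdot,d)$ at $y^*$ maps $V$ into $V_0$ and equals $L$ on $V_0$. Therefore the derivative $H$ of $y\mapsto y-\Psi(y,d)$ at $y^*$ satisfies
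\[
\det H=\det(I-L)>0.
\]
By the implicit function theorem there are points $\bar y_n\to y^*$ with $H_n(\bar y_n)=0$. If $U$ is small, then $|H_n(y)|\ge c'|y-\bar y_n|$ on $U$ for some $c'>0$. Being a value of $\Psi$, the point $\bar y_n$ is a coupling. So all lattice points within $O(n^{-1/2})$ of it occur in the sum.

The entries of $y^*$ are positive, so for small $U$ Stirling's formula applies uniformly on $U$. It gives, for some $c''>0$,
\[
P_n(y)=O\bigl(n^{-\dim V/2}\exp(-c''n|y-\bar y_n|^2)\bigr).
\]
For bounded $v=\sqrt n(y-\bar y_n)$ it gives the local limit theorem $P_n(y)=(1+o(1))\,\lambda_n\,\varphi(Hv)$. Here $\lambda_n$ is the volume of a cell of the lattice formed by the points $v$. The function $\varphi$ is the Gaussian probability density on $V$ that describes the rescaled fluctuations of samples of sizes $n_t$ from $y^*$. By dominated convergence the sum tends to $\int_V\varphi(Hv)\,dv=1/\det H$.
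\end{proof}

\subsection{Short cycles}

Fix $\ell\ge k$ and $R\ge0$. A cycle of length $m\ge1$ in the multigraph consists of distinct nodes $i_1,\dots,i_m$ and a choice of edges $i_{j-1}\to i_j$, with indices modulo $m$, up to rotation. The other edges into these nodes are its \bfe{side edges}. Following incoming edges backwards for $R$ steps from the tail of a side edge yields a tree of depth $R$. The \bfe{shape} of the cycle records, up to rotation, the type $t_j$ of each $i_j$ and the multiset of typed trees of its side edges. There are countably many shapes. We only consider cycles of length at most $\ell$.

For $r\in\{0,1,2\}$ let $\Q_r$ be the law of a multigraph $G$ together with $r$ colourings that realize $x$, chosen with probability proportional to $\PP(G)W(s^1)\cdots W(s^r)$. Thus $\Q_0=\PP$. Each node then has a \bfe{label} $l=(t,a^1,\dots,a^r)$, which consists of its type and its colours. A \bfe{labelled shape} records labels in place of types.

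Put $\pi(l)=1$, $x_t(a^1)$ or $y_t^*(a^1,a^2)$ for $r=0,1,2$ respectively. Let $N$ be a vector of natural numbers indexed by the labels. It determines counts $\nu^1,\dots,\nu^r$, and we put $K(l\mid N)=\prod_{h=1}^rK_t(a^h\mid\nu^h)$. Let $\Pi_t$ be the law of $N$ under which the coordinates are independent Poisson variables, with mean $d_{ut}\pi(l')$ for a label $l'$ of type $u$. The fixed point equations for $x$ and $y^*$ say that
\[
P_l(N)=\Pi_t(N)K(l\mid N)/\pi(l)
\]
is a probability distribution for each label $l$ of type $t$.

Define a finite measure $\mu_r$ on labelled shapes as follows. Give the labels $l_1,\dots,l_m$, of types $t_1,\dots,t_m$, together with the vectors $N_1,\dots,N_m$ of labels of side neighbours, the mass
\begin{equation}\label{eq:mu}
\frac1m\prod_{j=1}^md_{t_{j-1}t_j}\,\Pi_{t_j}(N_j)\,K(l_j\mid N_j+e_{l_{j-1}}).
\end{equation}
Then grow the side trees independently to depth $R$ with the offspring laws $P_l$, and forget the starting point of the cycle.

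\begin{lemma}\label{lem:poisson}
Under $\Q_r$ the numbers of cycles of the different labelled shapes converge jointly, in total variation, to independent Poisson variables with means given by $\mu_r$.
\end{lemma}

\begin{proof}
Condition on the colourings. We may assume that the fraction of nodes with label $l$ among the nodes of its type tends to $\pi(l)>0$. For $r=2$ this uses Lemmas~\ref{lem:unique} and~\ref{lem:second}.

The weights $W(s^h)$ are products over the nodes, and the factor of a node depends only on the number of edges it receives from each label class. So the sets of incoming edges of different nodes remain independent. For a node with label $l$, the law of the vector $N$ of these numbers tends to $P_l$, because $d^n\to d$ and $\theta\to0$. This law is bounded by a constant times a Poisson law with bounded means, so each of its moments is bounded. Given $N$, the tails of the edges are independent and uniform in their label classes.

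Fix $l_1,\dots,l_m$ and $N_1,\dots,N_m$, and let $n_l$ be the number of nodes with label $l$. There are $(1+o(1))\prod_jn_{l_j}$ sequences of distinct nodes with these labels. For each sequence, the expected number of cycles along it with the prescribed side neighbours is
\[
\prod_j\frac{(N_j(l_{j-1})+1)\,P_{l_j}(N_j+e_{l_{j-1}})+o(1)}{n_{l_{j-1}}}.
\]
For a label $l'$ of type $u$ we have $(N(l')+1)\Pi_t(N+e_{l'})=d_{ut}\pi(l')\Pi_t(N)$. The factors $\pi(l_{j-1})/\pi(l_j)$ cancel around the cycle. Dividing by the $m$ choices of a starting point, we obtain \eqref{eq:mu} in the limit.

To test for a given labelled shape we expose a bounded number of further edges. The probability that one of them leads to a node seen before is $O(1/n)$. So in the limit the side trees are independent and have the offspring laws $P_l$.

For a tuple of disjoint cycles the same computation gives the product of the means. If distinct cycles are not pairwise disjoint, their union has more edges than nodes. By the bound on the moments, such tuples have expected number $O(1/n)$. So all joint factorial moments converge to those of independent Poisson variables. The expected total number of cycles also converges to the total mass of $\mu_r$, again by the bound on the moments. Hence the shapes outside a large finite set are negligible, which gives convergence in total variation.
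\end{proof}

We now take coalitions into account. Consider a cycle with types $t_j$ whose side neighbours are coloured and have the counts $\nu_j$. For $2\le m\le k$, call a colouring $a$ of the cycle \bfe{stable} if it is a strong equilibrium of the $m$-player game with lists $A(t_j)$ and payoffs $f_{t_j}(a_j,\nu_j+e_{t_{j-1},a_{j-1}})$. For $m=1$ and $m>k$ call every colouring stable. Let $Z_\circ$ be the part of the sum $Z$ that comes from the colourings that are stable on all cycles.

Write $\mu=\mu_0$. For a shape $\gamma$, colour the root of each side tree $\tau$ independently according to $\rho_\tau$. Let $\nu_1,\dots,\nu_m$ be the resulting counts, and put
\begin{equation}\label{eq:z}
z(\gamma)=\E\sum_{a\in S_{t_1}\times\dots\times S_{t_m}}\ \prod_{j=1}^mK_{t_j}(a_j\mid\nu_j+e_{t_{j-1},a_{j-1}}).
\end{equation}
Define $z_\circ(\gamma)$ in the same way, summing over the stable $a$ only.

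By Bayes' rule, drawing a root colour from $x_u$ and growing a tree with the laws $P_l$ is the same as drawing a random tree and colouring it towards the root, as before \eqref{eq:tree}. Therefore the labellings of $\gamma$ have $\mu_1$-mass $z(\gamma)\mu(\gamma)$, and the stable ones have $\mu_1$-mass $z_\circ(\gamma)\mu(\gamma)$.

Let $\int_m$ denote integration over the shapes of length $m$, and put $\sigma_m=\tr(L^m)/m$. By Lemma~\ref{lem:unique} the series $\sum_m\sigma_m$ converges to $-\log\det(I-L)$.

\begin{lemma}\label{lem:trace}
The integrals $\int_m1\,d\mu$ and $\int_mz\,d\mu$ do not depend on $R$, and
\[
\lim_{R\to\infty}\int_m(z-1)^2\,d\mu=\sigma_m.
\]
Further, $\omega=\lim_{R\to\infty}\int(z^2-z_\circ^2)\,d\mu$ exists, does not depend on $\ell$, and $\E Z_\circ^2\to\exp\bigl(\sum_{m\ge1}\sigma_m-\omega\bigr)$.
\end{lemma}

\begin{proof}
For $r\in\{0,1,2\}$ and labels $l$ of type $t$ and $l'$ of type $u$ put
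\[
J_r(l,l')=d_{ut}\,\E_{N\sim\Pi_t}K(l\mid N+e_{l'}).
\]
By \eqref{eq:mu} the $\mu_r$-mass of the shapes of length $m$ is $\tr(J_r^m)/m$. For $r=0$ and $r=1$ this mass is $\int_m1\,d\mu$ and $\int_mz\,d\mu$.

Next, write $z(\gamma)^2$ as an expectation over two independent colourings of the side roots, and average over the side trees. By \eqref{eq:tree} the resulting pairs of counts $(\nu_j,\nu'_j)$ are independent with laws $\Po_{t_j}(y^R)$. Under \eqref{eq:mu} with $r=2$ the corresponding laws are $\Po_{t_j}(y^*)$. The sum in \eqref{eq:z} is at most $|M|^m$ and $y^R\to y^*$. So $\int_mz^2\,d\mu\to\tr(J_2^m)/m$. In the same way $\int(z^2-z_\circ^2)\,d\mu$ tends to the $\mu_2$-mass $\omega$ of the cycles that are unstable in at least one of the two colourings. These have length at most $k$. By Lemmas~\ref{lem:second} and~\ref{lem:poisson},
\[
\E Z_\circ^2=\E Z^2\cdot\Q_2(\text{there is no such cycle})\to e^{-\omega}/\det(I-L).
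\]

It remains to show that
\begin{equation}\label{eq:traces}
\tr(L^m)=\tr(J_2^m)-2\tr(J_1^m)+\tr(J_0^m).
\end{equation}
Let $F_r$ be the space of real vectors indexed by the labels with $r$ colours. Differentiating \eqref{eq:Phi} singles out one member of the list, and the rest of a Poisson list has the law of the original list. So $L$ is the restriction of $J_2$ to $V_0\subseteq F_2$. Consider the exact sequence
\[
0\to V_0\to F_2\to F_1\oplus F_1\to F_0\to0,
\]
where the middle map takes row and column sums, and the next one takes the difference of the totals for each type. Each $K_t(\cdot\mid\nu)$ sums to $1$, so these maps commute with $L$, $J_2$, $J_1\oplus J_1$ and $J_0$. The alternating sum of the traces of their $m$-th powers therefore vanishes, which is \eqref{eq:traces}.
\end{proof}

So far we have used only that $x$ is tied. The next lemma is specific to coordination.

\begin{lemma}\label{lem:positive}
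In an unweighted coordination game, $z_\circ(\gamma)\ge|M|^{-m}$ for every shape $\gamma$ of length $m$ with $\mu(\gamma)>0$.
\end{lemma}

\begin{proof}
Fix possible counts $\nu_1,\dots,\nu_m$. Every non-zero factor in \eqref{eq:z} is at least $1/|M|$, so it suffices to find one stable $a$ with a non-zero product. If $m=1$, take any $a_1\in B_{t_1}(\nu_1)$.

If $m\ge2$, the game on the cycle is an unweighted coordination game with the integer bonuses $f_{t_j}(c,\nu_j)$. Restrict player $j$ to the set $B_{t_j}(\nu_j)\subseteq S_{t_j}$ of colours with the largest bonus. By Theorem~\ref{thm:cycle} the restricted game has a strong equilibrium $a$. A discarded colour loses at least $1$ in bonus and earns at most $1$ from the predecessor. So no member of a coalition gains by switching to it, and $a$ is a strong equilibrium of the unrestricted game.
\end{proof}

\subsection{Proof of Theorems \ref{thm:sparse} and \ref{thm:general}}

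Let $X=(X_\gamma)$ be the numbers of cycles of each shape, and let $X^\infty$ be its Poisson limit under $\PP$. For a value $\chi$ of $X^\infty$ put
\[
h(\chi)=\exp\Bigl(-\int(z-1)\,d\mu\Bigr)\prod_\gamma z_\circ(\gamma)^{\chi_\gamma}.
\]
By \eqref{eq:first} and Lemma~\ref{lem:poisson},
\[
\E[Z_\circ\mathbf 1_{X=\chi}]=\E Z\cdot\Q_1(X=\chi\text{ and all cycles are stable})\to\PP(X^\infty=\chi)\,h(\chi).
\]
There are countably many values $\chi$. Hence $\E[Z_\circ\mid X]-h(X)\to0$ in probability, and by Fatou's lemma
\[
\liminf_n\E\bigl(\E[Z_\circ\mid X]^2\bigr)\ge\E\,h(X^\infty)^2=\exp\Bigl(\int(z-1)^2\,d\mu-\int(z^2-z_\circ^2)\,d\mu\Bigr).
\]
Put $\Delta(\ell,R)=\limsup_n\E\bigl(Z_\circ-\E[Z_\circ\mid X]\bigr)^2$. Comparing the last bound with Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:Delta}
\lim_{\ell\to\infty}\ \limsup_{R\to\infty}\ \Delta(\ell,R)=0.
\end{equation}

We next bound $h$ from below. Let $\varepsilon>0$. Choose $\ell_0\ge k$ with $\exp(\sum_{m>\ell_0}\sigma_m)-1<\varepsilon/4$, and let $\ell>\ell_0$. Write $h=h_0h_1$, where $h_0$ is the factor that comes from the lengths at most $\ell_0$. For the longer cycles $z_\circ=z$. So $h_1(X^\infty)$ has mean $1$, and its variance tends to $\exp(\sum_{\ell_0<m\le\ell}\sigma_m)-1$ as $R\to\infty$. All $\sigma_m$ are non-negative by Lemma~\ref{lem:trace}. By Chebyshev's inequality, $h_1(X^\infty)<1/2$ has probability at most $\varepsilon$ for large $R$. This event is independent of the cycles of length at most $\ell_0$.

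Let $\mathcal E_j$ be the event that there are at most $j$ cycles of length at most $\ell_0$. In general take $j=0$. For unweighted coordination games allow any fixed $j$. By Lemmas~\ref{lem:trace} and~\ref{lem:positive}, on $\mathcal E_j$ we have $h_0\ge\eta$ for some $\eta>0$ that does not depend on $\ell$ or $R$. If also $h_1\ge1/2$, then $\E[Z_\circ\mid X]\ge\eta/4$, outside an event of probability $o(1)$. Therefore
\[
\limsup_n\PP(Z_\circ=0,\ \mathcal E_j)\le\varepsilon\lim_n\PP(\mathcal E_j)+16\,\eta^{-2}\Delta(\ell,R)
\]
for large $R$. By \eqref{eq:Delta},
\begin{equation}\label{eq:final}
\limsup_n\PP(Z_\circ=0\mid\mathcal E_j)\le\varepsilon.
\end{equation}

In the setting of Theorem~\ref{thm:sparse}, $x$ is tied by Lemma~\ref{lem:tied}. Choose $j$ with $\lim_n\PP(\mathcal E_j)\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:final} shows that $Z_\circ>0$ w.h.p. This remains true after conditioning on the multigraph being simple.

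In the setting of Theorem~\ref{thm:general}, both $\mathcal E_0$ and simplicity are decreasing events in the independent edge multiplicities. So they are positively correlated by Harris' inequality \cite{Har60}, and
\[
\PP(Z_\circ=0\mid\mathcal E_0,\ \text{simple})\le\frac{\varepsilon+o(1)}{\PP(\text{simple})},\qquad
\PP(\mathcal E_0\mid\text{simple})\ge\PP(\mathcal E_0).
\]
The first bound is arbitrarily small for small $\varepsilon$. For each $\varepsilon$ the second has a positive limit.

It remains to turn $Z_\circ>0$ into a $k$-equilibrium. In the block model, w.h.p.\ no set of at most $k$ nodes spans more edges than nodes, since the expected number of such sets is $O(1/n)$. Assume this, and take a colouring $s$ that contributes to $Z_\circ$. It is a Nash equilibrium and it realizes $x$.

Suppose that a coalition $C$ of size at most $k$ can profitably deviate from $s$. In the subgraph induced by $C$ choose a strongly connected component $C_0$ that receives no edge from the rest of $C$. Then $C_0$ can profitably deviate on its own. As $s$ is a Nash equilibrium, $|C_0|\ge2$. As $C_0$ spans at most $|C_0|$ edges, it induces a cycle. But $s$ is stable on this cycle, a contradiction. \qed

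\medskip

The probability in Theorem~\ref{thm:general} need not tend to $1$. In particular, Theorem~\ref{thm:sparse} does not extend to weighted graphs. The following is a version of the weighted triangle from \cite{ASW16}.

\begin{example}\label{exa:weights}
Take six equally frequent types: for each $t\in\mathbb Z_3$ a type $t$ with the list $\{t,t+1\}$ and a type $t'$ with the list $\{t+1\}$. An edge has weight $1$ if it leaves a primed type and weight $2$ otherwise. There are no bonuses.

Consider a component with one node of each type and the edges $t-1\to t$ and $t'\to t$. The unique best response of node $t$ is its second colour if node $t-1$ uses its first colour, and is its first colour otherwise. The cycle is odd, so there is no Nash equilibrium. The component has as many edges as nodes. So for every $d>0$ the number of its copies in $D(n,d/n)$ is asymptotically Poisson with a positive mean.
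\end{example}

\section{Graphs of arbitrary density}\label{sec:all}

We can now prove the result announced in the introduction.

\begin{theorem}\label{thm:all}
Fix $k$ and a probability distribution $\alpha$ on a finite set of types, each given by a list and integer bonuses. Let $q=q(n)\in[0,1]$ be arbitrary. Give the nodes of $D(n,q)$ types drawn from $\alpha$, independently of each other and of the graph. Then w.h.p.\ the unweighted coordination game has a $k$-equilibrium, and so a Nash equilibrium.
\end{theorem}

We may assume that $\alpha_{\min}=\min_t\alpha_t>0$. We condition on the types and assume that $n_t/n\to\alpha_t$. The case of growing degrees is handled by a greedy colouring and a standard closure argument.

\begin{lemma}\label{lem:dense}
Theorem~\ref{thm:all} holds if $d=nq\to\infty$.
\end{lemma}

\begin{proof}
Assign colours to the types in rounds. In each round choose a colour available to the largest $\alpha$-mass of unassigned types, and assign it to all of them. Let $c_t$ be the colour assigned to $t$, and let $m(c)$ be the mass of the types that are assigned $c$. Then
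\begin{equation}\label{eq:gap}
m(c)+\alpha_{\min}\le m(c_t)\qquad\text{for all }c\in A(t)\setminus\{c_t\}.
\end{equation}
Indeed, when $c_t$ was chosen, $c$ had not yet been chosen. So $t$ and all the types that later received $c$ were unassigned, and $c$ was available to them.

Let $\bar s_i=c_{t(i)}$. Call a node \bfe{atypical} if, for some $c$, the number of its neighbours of colour $c$ in $\bar s$ differs from $m(c)d$ by more than $\alpha_{\min}d/8$. These events are independent for different nodes. By Chernoff's bound there is a constant $\kappa>0$ such that for large $n$ each has probability at most $e^{-\kappa d}$, even given the presence of up to three specified edges into the node.

Start with the set $U$ of atypical nodes, and repeatedly add to it a node with more than $\alpha_{\min}d/8$ neighbours in $U$. We claim that w.h.p.\ the final set $U$ induces a DAG.

By Markov's inequality, w.h.p.\ there are at most $ne^{-\kappa d/2}$ atypical nodes. The expected number of non-empty sets of size $v\le2ne^{-\kappa d/2}$ that span at least $2v$ edges is at most
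\[
\sum_v\binom nv\binom{v^2}{2v}q^{2v}\le\sum_v\Bigl(\frac{e^3d^2v}{4n}\Bigr)^v=o(1).
\]
Assume that there is no such set. Every added node brings more than $\alpha_{\min}d/8\ge4$ edges, so a non-empty $U$ never doubles in size. Hence every weakly connected component of $U$, of size $v$ say, spans fewer than $2v$ edges. For large $d$, at most $v/4$ of its nodes were therefore added by the process.

If the component contains a cycle, it has a connected spanning subgraph with $v$ edges. At most $v/4$ nodes receive four or more of these edges. So at least $v/2$ nodes are atypical and receive at most three of them. Such a subgraph is an oriented tree plus one edge. The expected number of these configurations is at most
\[
\sum_{v\ge2}\binom nv\,v^{v-2}\,2^{v-1}\,v^2\,q^v\,2^v\,e^{-\kappa dv/2}\le\sum_{v\ge2}\bigl(4ed\,e^{-\kappa d/2}\bigr)^v=o(1).
\]
This proves the claim.

Keep the colours $\bar s_i$ outside $U$, and let the nodes of $U$ choose best responses in a topological order. Let $i\notin U$. In the resulting colouring, and also after any $k$ nodes switch, the number of neighbours of $i$ of colour $c$ is within $\alpha_{\min}d/4+k$ of $m(c)d$. By \eqref{eq:gap}, leaving $\bar s_i$ costs $i$ at least $\alpha_{\min}d/2-2k-\max\beta>0$. So a profitably deviating coalition of size at most $k$ lies inside $U$. But its first member in the topological order cannot gain.
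\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
It suffices to prove the claim along subsequences on which $nq$ tends to a limit $d\in[0,\infty]$. If $d=0$, the expected number of cycles tends to $0$, and best responses in a topological order give a strong equilibrium. If $0<d<\infty$, apply Theorem~\ref{thm:sparse} with $d_{ut}=\alpha_ud$ and any mean-field equilibrium. If $d=\infty$, apply Lemma~\ref{lem:dense}.
\end{proof}

\section{Strong equilibria}\label{sec:strong}

In all classes of games for which \cite{ASW16} proves that Nash equilibria exist, strong equilibria exist as well. Random graphs separate the two notions.

\begin{theorem}\label{thm:strong}
In the setting of Theorem~\ref{thm:all} there are a distribution of types, with three colours and with bonuses, and a constant $d$, such that w.h.p.\ the game on $D(n,d/n)$ has no strong equilibrium.
\end{theorem}

\begin{proof}
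Let $b$ be a large integer and $q=12b/n$. Take three equally likely types $t\in\mathbb Z_3$ with $A(t)=\{t,t+1\}$, $\beta(t,t)=b$ and $\beta(t,t+1)=0$. By Bernstein's inequality and a union bound over $4^n$ pairs, w.h.p.\ for all sets $U,U'$ of nodes the number of edges from $U$ to $U'$ is
\begin{equation}\label{eq:mixing}
q|U||U'|+O(\sqrt b\,n),
\end{equation}
with an absolute implied constant. Assume this, and that each type has $(1/3+o(1))n$ nodes.

Suppose that $s$ is a strong equilibrium, and let $c+1$ be a most frequent colour in $s$. The colours $c$ and $c-1$ are each used by at most $n/2$ nodes, and $c+1$ by at most $(2/3+o(1))n$ nodes. Let $V_c$ be the set of nodes of types $c$ and $c-1$, that is, of the nodes to which $c$ is available. Let $C$ consist of the nodes of $V_c$ that do not use $c$. Then $|C|\ge(1/6-o(1))n$.

As long as $C$ is non-empty, it has a member that would not gain if all of $C$ switched to $c$. Remove such members one at a time, and let $U$ consist of the first $\lfloor n/24\rfloor$ of them. For each $i\in U$,
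\begin{equation}\label{eq:nogain}
|\{j\in V_c\setminus U: j\to i\}|+\beta(t(i),c)-p_i(s)\le0.
\end{equation}
Sum over $i\in U$, separately for the two types, and apply \eqref{eq:mixing}. We have $q|V_c\setminus U|\ge(15/2-o(1))b$. A node of type $c$ in $U$ uses $c+1$, so it contributes to the main term at least $(15/2+1-8-o(1))b$. A node of type $c-1$ in $U$ uses $c-1$, so it contributes at least $(15/2-6-1-o(1))b$. The sum is therefore at least
\[
(1/2-o(1))\,b\,|U|-O(\sqrt b\,n).
\]
For large $b$ this is positive, which contradicts \eqref{eq:nogain}.
\end{proof}

\section{Conclusions}\label{sec:conc}

We showed that for a fixed finite distribution of lists and integer bonuses, an unweighted coordination game on a random directed graph of any density has a pure Nash equilibrium with high probability. In the sparse case two features of these games are responsible. Ties between best responses rule out global obstructions, and the existence of equilibria on cycles with bonuses rules out local ones. The first half of this argument applies to every typed game with a tied mean-field equilibrium.

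Several questions remain. Our proof for bounded average degree is not constructive. We do not know whether an equilibrium of the game on $D(n,d/n)$ can w.h.p.\ be found in polynomial time for every $d$, or whether one can be reached by an improvement path.

The example in Theorem~\ref{thm:strong} uses bonuses, and we do not know whether games on $D(n,q)$ without bonuses have strong equilibria with high probability. It would also be interesting to extend Theorem~\ref{thm:sparse} to block models with growing degrees, and both main theorems to a number of colours that grows with $n$.

\end{document}
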